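# A Short Analysis of Document Space Projection for Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Learning to Rank (OL2R) algorithms based on Dueling Bandit Gradient Descent estimate a gradient from one random comparison per query. Wang, Kim, McCord-Snook, Wu and Wang (SIGIR 2019) project this estimate onto the span of the examined documents. They state that the projected estimate remains unbiased, and that the regret falls from $O(\sqrt d\,T^{3/4})$ to $O(\sqrt m\,T^{3/4})$, where $d$ counts features and $m$ counts examined documents.

In this work, we give short, self-contained proofs. Unbiasedness takes one use of the divergence theorem and one matrix multiplication. A reflection extends it to spaces determined by the test itself. The regret bound takes two tangent-line inequalities and a telescoping sum. It holds for every horizon and needs no second-order smoothness. The step sizes printed in the original regret theorem can give linear regret, so we correct them, and then prove the claimed bound without its factor $\lambda_T$.

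## 1 Introduction

OL2R methods improve a ranker while it is serving users. Dueling Bandit Gradient Descent (DBGD) [9] perturbs the current ranker in a random direction, compares the two rankers in an interleaved test, and follows the direction if it wins. When there are many features, most of that direction has no effect on the documents the user reads. Wang et al. [8] therefore keep only its component in the span of those documents. The resulting algorithm is called DBGD-DSP.

Their analysis has two theorems. The first says that the projection introduces no bias. Its proof changes variables by the inverse of the projection matrix, which exists only if nothing is projected away. The second bounds the regret. Its proof is omitted, with a pointer to the analysis of DBGD in [9].

Both conclusions can be reached more directly. For the first, we compute the mean of the *unprojected* estimate and then check that the discarded part averages to zero. For the second, the key observation is that the chain rule produces a slope of the link times a gradient of the utility. Each factor defines a tangent to a concave function, and the two tangent inequalities give the one-step regret directly.

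We prove the unbiasedness theorem under the hypotheses its original proof uses, and also for a class of adaptively chosen spaces. The regret theorem is false as printed. We prove its bound for the same algorithm with corrected step sizes, after making its implicit assumptions explicit. Section 3.5 lists the differences from the original statements, and Section 4 gives the counterexamples.

## 2 Related Work

Flaxman et al. [2] used Stokes' theorem to show that sampling on a sphere estimates the gradient of an average over the ball. Yue and Joachims [9] carried this over to duels. Our identity (4) is theirs, and our telescoping argument is due to Zinkevich [10]. We reprove both.

The obstacle in a regret analysis is that a link function composed with a concave utility need not give a convex loss. Yue and Joachims show that the smoothed loss is almost convex. This uses a second-order bound on the link and costs the factor $\lambda_T$. Kumagai [3] establishes local strong convexity and obtains a faster rate for a different algorithm under stronger assumptions. Cheng et al. [1] extend these analyses to corrupted feedback.

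The closest argument to ours is that of Lu et al. [4], who bound regret measured in the underlying loss. They too apply the sphere-to-ball identity before expanding the link, and they compare two equally shifted points. They then replace the slope of the link by its value at zero, and control the resulting bias through the curvature of the link and the diameter of the domain. We keep the slope as it is and use the concavity of the link on the positive half-line, a standing assumption in [1, 3, 9]. No bias estimate or convexity property of the loss is then needed.

There are also parallel lines of work. Saha et al. [7] obtain a dimension-free $T^{3/4}$ rate from bandit feedback when each loss depends on one known scalar prediction. Our reflection is a standard symmetrization, in the spirit of the Rao–Blackwellized estimators of [5]. Oosterhuis and de Rijke [6] point out that scale invariance prevents deterministic linear rankers from satisfying the utility model of [9]. Our theorems, like those of [8], are statements within that model.

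## 3 Method

We describe the model in Section 3.1 and the algorithm in Section 3.2. We prove unbiasedness in Section 3.3 and the regret bound in Section 3.4.

### 3.1 Problem Setup

A ranker is a vector in $\mathbb R^d$. Query $t$ has a utility $v_t:\mathbb R^d\to\mathbb R$, which may depend on the past. It is concave, $L_v$-Lipschitz and differentiable, and hence $C^1$. Ranker $w$ beats ranker $w'$ with probability $\sigma(v_t(w)-v_t(w'))$. The link $\sigma:\mathbb R\to[0,1]$ is $C^1$, with $0\le\sigma'\le L_\sigma$ and $\sigma(-x)=1-\sigma(x)$. Thus $\sigma(0)=\frac12$ and $\sigma'$ is even. Put $L=L_\sigma L_v$.

The best ranker $w^*$ is a fixed vector that maximizes every $v_t$, and $R\ge\max(1,|w^*|)$. If $w_t$ and $w_t'$ are compared in round $t$, the regret is

$$
\mathrm{Reg}=\sum_{t=1}^T\big(r_t(w_t)+r_t(w_t')\big),\qquad r_t(w)=\sigma\big(v_t(w^*)-v_t(w)\big)-\tfrac12 .
$$

Throughout, $u$ is uniform on the unit sphere and $b$ is uniform in the unit ball. The area of the sphere is $d$ times the volume of the ball. So for a $C^1$ vector field $\Phi$, the divergence theorem reads

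$$
\mathbb E\langle\Phi(u),u\rangle=\tfrac1d\,\mathbb E\operatorname{div}\Phi(b). \tag{1}
$$

In any orthonormal basis, each squared coordinate of $u$ has mean $1/d$. So for a fixed orthogonal projection $P$,

$$
\mathbb E|Pb|^2\le\mathbb E|Pu|^2=\operatorname{rank}(P)/d. \tag{2}
$$

### 3.2 Document Space Projected Dueling Bandit Gradient Descent

DBGD-DSP has parameters $\delta,\alpha>0$ and starts at a uniformly random unit vector $w_1$. Round $t$ has three steps.

1. Draw a fresh uniform unit vector $u_t$, and test the challenger $w_t'=w_t+\delta u_t$ against $w_t$. Set $Z_t=1$ if the challenger wins and $Z_t=0$ otherwise.
2. Let $S_t$ be the span of the examined documents, of which there are at most $m$. Let $A_t$ be the orthogonal projection onto $S_t$.
3. Set $h_t=-Z_tA_tu_t$ and $w_{t+1}=w_t-\alpha h_t$.

We write $\mathbb E_t$ for expectation given everything settled before $u_t$ is drawn, including $w_t$ and $v_t$. The loss and its smoothed version are

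$$
f_t(w)=\sigma\big(v_t(w_t)-v_t(w)\big),\qquad \hat f_t(w)=\mathbb E_b\, f_t(w+\delta b).
$$

Some hypothesis must connect $S_t$ with the test. The proof in [8] treats $A_t$ as constant when averaging over $u_t$, and in its last step takes the gradient to lie in $S_t$. That is, it assumes:

> **(H1)** $S_t$ is settled before $u_t$ is drawn, and $\nabla\hat f_t(w_t)\in S_t$.

We also cover the following alternative, in which the space is an output of the test. Write $P_S$ for the orthogonal projection onto $S$.

> **(H2)** $S_t$ has finitely many possible values. For each value $S$ and each $z\in\{0,1\}$, the probability $q_{S,z}(w)$ that a test with challenger $w\in\mathbb R^d$ returns $(S_t,Z_t)=(S,z)$ is a Borel function of $P_Sw$.

Condition (H2) says that the challenger influences the test only through the scores it gives to the examined documents. For example, documents may be read in a set order, with the decision to stop and the verdict depending on the scores and clicks so far. A reader interested only in the setting of [8] can skip every mention of (H2).

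### 3.3 Unbiasedness of Gradient Estimation

**Theorem 1.** *Under either (H1) or (H2),*

$$
\mathbb E_t[h_t]=\frac\delta d\,\nabla\hat f_t(w_t). \tag{3}
$$

*Proof.* Given $u_t$, the mean of $-Z_t$ is $f_t(w_t+\delta u_t)-1$. Also $\mathbb E u=0$. Applying (1) to $\Phi(x)=f_t(w_t+\delta x)e_i$ for each basis vector $e_i$ gives

$$
\mathbb E_t[-Z_tu_t]=\mathbb E_u[f_t(w_t+\delta u)u]=\frac\delta d\,\mathbb E_b\nabla f_t(w_t+\delta b)=\frac\delta d\,\nabla\hat f_t(w_t). \tag{4}
$$

The last step holds because $f_t$ is $C^1$ and the ball is compact.

Under (H1), multiply (4) by $A_t$. The left side becomes $\mathbb E_t[h_t]$ and the right side is unchanged.

Under (H2), the left sides of (3) and (4) differ by

$$
\mathbb E_t[Z_t(u_t-A_tu_t)]=\sum_S\mathbb E_u\big[q_{S,1}(w_t+\delta u)\,(u-P_Su)\big].
$$

The reflection $u\mapsto2P_Su-u$ preserves the law of $u$, fixes the first factor and negates the second. So each term is zero. ∎

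### 3.4 Regret Analysis of DBGD-DSP

We first bound the second moment of the update.

**Lemma 1.** *Under either (H1) or (H2), $\mathbb E_t|h_t|^2\le m/d$.*

*Proof.* We have $|h_t|\le|A_tu_t|$. Under (H1), (2) gives $\mathbb E_t|A_tu_t|^2=\operatorname{rank}(A_t)/d\le m/d$.

Under (H2), put $q_S(x)=(q_{S,0}+q_{S,1})(w_t+\delta x)$, which is a function of $P_Sx$. If $q$ is a $C^1$ function of $P_Sx$, then $\nabla q\in S$, so the field $q(x)(x-P_Sx)$ has divergence $(d-\dim S)\,q(x)$. By (1),

$$
\mathbb E\big[q(u)\,|u-P_Su|^2\big]=\Big(1-\frac{\dim S}d\Big)\,\mathbb E\,q(b).
$$

Each side integrates $q|_S$ against a finite measure on $S$. These measures agree on $C^1$ functions, so they are equal, and the identity holds for $q=q_S$. Summing over $S$ and using $\sum_Sq_S=1$ gives $1-\mathbb E_t|A_tu_t|^2\ge1-m/d$. ∎

The regret bound also uses the premise of [8] that components orthogonal to the document space do not affect the loss. That premise is the case $B_t=A_t$ of the following condition.

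> **(H3)** $v_t(w)=v_t(B_tw)$ for all $w$, where $B_t$ is an orthogonal projection of rank at most $m$, settled before $u_t$ is drawn.

**Theorem 2.** *Suppose that $\sigma$ is concave on $[0,\infty)$, and that each round satisfies (H3) and one of (H1), (H2). Set*

$$
\delta=\frac{\sqrt{2Rd}}{\sqrt{13L}\,T^{1/4}},\qquad \alpha=R\sqrt{\frac{2d}{mT}} .
$$

*Then for every $T\ge1$,*

$$
\mathbb E[\mathrm{Reg}]\le2\,T^{3/4}\sqrt{26RmL}.
$$

*Proof.* Fix a round $t$ and a vector $z$, and put

$$
\Delta=v_t(w^*)-v_t(w_t)\ge0,\qquad a=|v_t(w_t+z)-v_t(w_t)|,\qquad \eta=L_v|B_tz|.
$$

By (H3), a shift by $z$ changes $v_t$ by at most $\eta$. In particular, $a\le\eta$. Since $\sigma'$ is even and nonnegative,

$$
\begin{aligned}
\langle\nabla f_t(w_t+z),\,w_t-w^*\rangle
&=\sigma'(a)\,\langle\nabla v_t(w_t+z),\,w^*-w_t\rangle\\
&\ge\sigma'(a)\,\big(v_t(w^*+z)-v_t(w_t+z)\big)&&\text{(tangent to $v_t$ at $w_t+z$)}\\
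&\ge\sigma'(a)\,(\Delta-a)-L_\sigma\eta\\
&\ge\sigma(\Delta)-\sigma(a)-L_\sigma\eta&&\text{(tangent to $\sigma$ at $a$)}\\
&\ge r_t(w_t)-2L|B_tz|&&\text{(as $\sigma(a)\le\tfrac12+L_\sigma\eta$).}
\end{aligned}\tag{5}
$$

Let $\rho=\delta\sqrt{m/d}$. By (2) and Cauchy–Schwarz, both $\delta|B_tb|$ and $\delta|B_tu_t|$ have mean at most $\rho$. Averaging (5) over $z=\delta b$ and applying Theorem 1 gives

$$
\langle\mathbb E_t[h_t],\,w_t-w^*\rangle\ge\frac\delta d\big(r_t(w_t)-2L\rho\big).
$$

Expanding the square and using Lemma 1,

$$
\mathbb E_t|w_{t+1}-w^*|^2\le|w_t-w^*|^2-\frac{2\alpha\delta}d\big(r_t(w_t)-2L\rho\big)+\frac{\alpha^2m}d .
$$

Take expectations and sum over $t$. The initial term is $\mathbb E|w_1-w^*|^2=1+|w^*|^2\le2R^2$. By (H3), the challenger satisfies $\mathbb E_t\,r_t(w_t')\le r_t(w_t)+L\rho$. Hence

$$
\mathbb E[\mathrm{Reg}]\le2\sum_{t=1}^T\mathbb E\,r_t(w_t)+L\rho T\le\frac{2R^2d}{\alpha\delta}+\frac{\alpha mT}\delta+5L\rho T. \tag{6}
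$$

With the stated $\alpha$ and $\delta$, the right side equals $\big(\sqrt{13}+\sqrt{13}+5\sqrt{2/13}\big)\sqrt{RmL}\,T^{3/4}$. The constant is less than $10$, and $10<2\sqrt{26}$. ∎

### 3.5 Relation to the Original Statements

Theorem 1 under (H1) is the unbiasedness theorem of [8]. The regret theorem of [8] claims the bound $2\lambda_TT^{3/4}\sqrt{26RmL}$, where

$$
\lambda_T=\frac{L_\sigma}{L_\sigma-L_vL_2\rho},\qquad \rho=\frac{\sqrt{2Rm}}{\sqrt{13L}\,T^{1/4}},
$$

and $L_2$ is a Lipschitz constant of $\sigma'$. This is meaningful only when the denominator is positive. Then $\lambda_T\ge1$, so Theorem 2 implies that bound. The settings differ in the following ways.

**• Step sizes.** The printed choices are $\delta=\rho$ and $\alpha=Rm/(\sqrt T\delta)$. Our proof shows that $\rho$ is the right length for the *projected* perturbation, so $\delta$ should be larger by the factor $\sqrt{d/m}$. No choice of $\alpha$ rescues the printed $\delta$ (Proposition 2).

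**• Conventions.** As in [9], we subtract $\frac12$ from each regret term, since otherwise the regret is at least $T$. The constants $R$ and $L$ are undefined in [8], and we take their meaning from [9]. We read "best ranker" as best for each query, which is automatic for the single utility of [9].

**• Utility.** We drop strong concavity, which no Lipschitz function on $\mathbb R^d$ has. Condition (H3) is stated informally in [8]. It is used there when $f_t(w+\delta A_tu_t)$ is written for the loss of the challenger. Without (H3), our proof with $B_t=I$ gives (6) with $\rho$ replaced by $\delta$. Optimizing $\delta$ then gives

$$
\mathbb E[\mathrm{Reg}]\le2\sqrt{10RL}\,(2md)^{1/4}\,T^{3/4}.
$$

Some dependence on $d$ is unavoidable in that case (Proposition 2).

**• Link.** Concavity of $\sigma$ on $[0,\infty)$ is assumed in the theorem of [9] that [8] invokes, and it holds for the logistic link. It is not repeated in [8]. Some such condition is needed, because a link that is flat near zero turns every close duel into a fair coin.

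One may assume instead only what the formula for $\lambda_T$ presupposes, namely that $\sigma'(0)=L_\sigma$ and that $\sigma'$ is $L_2$-Lipschitz. Then the third line of (5) is at least $(L_\sigma-L_2\eta)\Delta-2L_\sigma\eta$. Since $0\le r_t(w_t)\le L_\sigma\Delta$, its mean is at least $r_t(w_t)/\lambda_T-2L\rho$. The rest of the proof gives $\lambda_T$ times the right side of (6), and hence the bound claimed in [8].

## 4 Counterexamples

The proofs above do not depend on this section. It answers three questions about their hypotheses, each in the negative.

- **Q1:** Does unbiasedness hold however $S_t$ depends on $u_t$?
- **Q2:** Does the regret bound hold with the printed step sizes?
- **Q3:** Does it hold without (H3) for some step sizes?

The link is logistic throughout, so $L_\sigma=\frac14$.

### 4.1 Selection of the Document Space

**Proposition 1.** *Identity (3) can fail even if (H3) holds and $S_t$ always contains $\nabla\hat f_t(w_t)$.*

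*Proof.* Take $d=3$, documents $e_1,e_2,e_3$, $w_t=e_1$ and $\delta=\frac12$. Let $v_t$ depend only on the first coordinate. Both rankers put $e_1$ first. Suppose the challenger fills the second position and the user reads two documents. The gradient $\nabla\hat f_t(w_t)$ is a multiple of $e_1$, so it lies in $S_t$ and is orthogonal to $e_2+e_3$.

Writing $u_t=(x,y,z)$, we have $\langle h_t,e_2+e_3\rangle=-Z_t\max(y,z)$. Given $x\in(-1,1)$, the variable $Z_t$ is independent of $(y,z)$ and has positive mean. The conditional mean of $\max(y,z)$ equals that of $|y-z|/2$, which is also positive. Hence $\langle\mathbb E_t[h_t],e_2+e_3\rangle<0$. ∎

Thus the projection can introduce bias when the challenger decides which documents get examined.

### 4.2 Dependence on the Feature Dimension

Take $m=R=1$ and $S_t=\operatorname{span}(e)$ for a unit vector $e$. With $P=ee^\top$, let

$$
v_t(w)=-\sqrt{1+\langle w-w^*,e\rangle^2}-\kappa\sqrt{1+|w-Pw|^2}.
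$$

We use two instances. In both, $v_t$ is smooth, concave, $2$-Lipschitz and maximized at $w^*$.

- **(a)** Let $\kappa=0$, fix $e$, and put $w^*=-e$. Then (H1), (H2) and (H3) all hold.
- **(b)** Let $\kappa=1$, $e=w_1$ and $w^*=0$. Then $v_t$ is strongly concave on bounded sets. The iterates stay in $S_t$, and $\hat f_t$ is invariant under the reflection $2P-I$, so (H1) holds.

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all $d\ge T^2$ and all $\alpha>0$, we have $\mathbb E[\mathrm{Reg}]\ge cT$ in instance (a) for every $0<\delta\le1$, and in instance (b) for every $\delta>0$.*

*Proof.* First let $\delta\le1$. Put $s_t=\langle u_t,e\rangle$ and $y_t=\langle w_t-w^*,e\rangle-1$. Then $y_{t+1}=y_t+\alpha Z_ts_t$, and the law of $y_1$ is symmetric about zero.

The first term of $v_t$ changes by at most $|s_t|$ between $w_t$ and $w_t'$. So the challenger's winning probability is within $|s_t|/4$ of

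$$
p(s_t)=\sigma\Big(\kappa-\kappa\sqrt{1+\delta^2(1-s_t^2)}\Big).
$$

Generate $Z_t$ and a Bernoulli variable $\tilde Z_t$ with parameter $p(s_t)$ by thresholding the same fresh uniform variable. By (2), they differ in some round with probability at most $T/(4\sqrt d)\le\frac14$.

Since $p$ is even, the variables $\tilde Z_ts_t$ are symmetric. They are independent of each other and of $y_1$. Therefore $\Pr(y_t\ge0)\ge\frac12-\frac14$ for every $t\le T$. On this event, $r_t(w_t)\ge\sigma(\sqrt2-1)-\frac12$. All regret terms are nonnegative, so the claim follows.

Now let $\delta>1$ in instance (b). In each round one of $w_t,w_t'$ has norm at least $\frac12$. Its component along $e$, or its component orthogonal to $e$, has squared norm at least $\frac18$. Its regret is therefore at least $\sigma(\sqrt{9/8}-1)-\frac12$. ∎

In these instances the printed $\delta$ is below $1$, and the printed bound is $O(T^{3/4})$ uniformly in $d$. So the printed theorem fails for large $T$ and $d=T^2$. Instance (b) shows that, without (H3), no choice of step sizes repairs it.

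## 5 Conclusion

We have reduced the analysis of document space projection to the divergence theorem, two tangent inequalities and a telescoping sum. The argument proves unbiasedness and, with corrected step sizes, the $O(\sqrt m\,T^{3/4})$ regret bound for every horizon. It also shows where the gain comes from. The smaller second moment contributes one factor $(m/d)^{1/4}$, and the lower cost of exploration under (H3) contributes the other. Bounding the selection bias of Proposition 1 under realistic interleaving and click models is left for future work.
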